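\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Ffin}{F_{\mathrm{fin}}}

\title{Gauge--Cover Duality for Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauged mean-field (G-MF) and gauged belief propagation (G-BP) bound the partition function of a graphical model (GM) from below by rewriting its factors. We characterize the best bound they can give, on every graph, when the gauge matrices may be rectangular. A single term of the gauged model then matches every local variational bound that holds on all unimodular covers of the graph. In particular, G-MF and G-BP have the same optimum. If independent replicas are gauged together, the optimum equals the minimum of a variational free energy over unimodular covers. Finite covers cannot replace unimodular ones. For positive log-supermodular GMs, at any temperature and with arbitrary external fields, we prove that the optimum is exactly the Bethe partition function. The Bethe lower bound can therefore be certified, to any accuracy, by an expansion with no negative terms.
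\end{abstract}

\section{Introduction}

The partition function $Z$ of a GM is intractable in general, and variational methods replace it by an optimization. Mean-field (MF) always gives a lower bound, but often a poor one. The Bethe approximation $Z_B$, which underlies belief propagation (BP), is usually more accurate but can err in either direction.

Gauge transformations change the factors while preserving $Z$. Chertkov and Chernyak \cite{CC} used them to write $Z$ as a loop series whose first term is the BP estimate. Sudderth, Wainwright and Willsky \cite{SWW} showed that for attractive pairwise models the other terms are non-negative, provided that the marginals satisfy a sign condition. Without such a condition negative terms occur. Ruozzi \cite{Ruo} nevertheless proved $Z\ge Z_B$ for all log-supermodular models, using graph covers in place of an expansion. Gauges have also been combined with mini-bucket elimination \cite{ACSW} and stable polynomials \cite{CCM}.

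Ahn, Chertkov and Shin \cite{ACS} made non-negativity a constraint. Their G-BP maximizes the weight of one configuration over gauges that keep all factors non-negative, and their G-MF maximizes the MF bound over the same gauges. They proved both exact on paths and on alternating cycles. In experiments they found G-BP almost equal to BP on log-supermodular models. This leaves two questions. Which lower bounds can gauging prove on a general graph? And does it reach the Bethe value on attractive models?

\medskip\noindent{\bf Contribution.}
We answer both questions for gauges whose matrices need not be invertible, so that alphabets may grow. The certificate is still one configuration of a non-negative GM on the same graph with the same partition function. A gauge on $G$ is also a gauge on each cover of $G$, so every cover limits what gauging can prove. We show that, suitably understood, covers are the only limit.

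\begin{itemize}
\item For every GM, the G-BP optimum equals the best bound that a local variational scheme guarantees on all unimodular covers. With replicas, it equals the variational free energy of the worst unimodular cover (Theorem~\ref{thm:dual}).
\item Under spatial mixing, the duality holds with the ordinary free energy, minimized over a class of covers that does not depend on the model (Theorem~\ref{thm:mix}).
\item For attractive GMs the optimum is $Z_B$ (Theorem~\ref{thm:bethe}). No sign or uniqueness condition is needed, and the proof does not use Ruozzi's theorem.
\end{itemize}
Section~\ref{sec:ex} shows that both growing alphabets and unimodular covers are needed. Our results concern the value of the optimization, and we make no claim of efficiency.

Two earlier results are close in spirit. At zero temperature, reparametrization bounds are dual to the \emph{best} cover \cite{RT}. On a single cycle, our gauges are Williams' strong shift equivalences \cite{Wil}, and the duality resembles the Submatrix Theorem of Boyle and Handelman \cite{BH}. We know of no earlier characterization of the gauge optimum on general graphs.

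\section{Preliminaries}

\subsection{Graphical model}

Let $G=(V,E)$ be a finite connected simple graph with at least one edge. A Forney-style GM $f$ has a finite alphabet $X_e$ on each edge and a real factor $f_a$ on $\prod_{e\ni a}X_e$ at each vertex. Its partition function is $Z=\sum_x\prod_a f_a(x)$. The input model is always non-negative with $Z>0$. We orient the edges arbitrarily and store $x_e$ at the tail of $e$.

Call $f$ \emph{soft} if each factor is strictly positive or is an equality indicator, and no two equality nodes are adjacent. This includes every positive Forney-style GM and the Forney form of every positive factor-graph GM. The free variables are called \emph{spins}. Each equality node owns one spin, and each edge meeting no equality node is a spin owned by its tail. A soft GM is \emph{attractive} if it is binary and $\log f_a$ is supermodular for every positive factor.

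\subsection{Graph covers and the Bethe approximation}

A \emph{cover} is a graph homomorphism $\pi:H\to G$ that is bijective on the edges at each vertex. We write $T$ for the universal cover and $B_r(v)$ for a ball of radius $r$. A GM lifts to any cover. For a finite cover $H$ of degree $M$, let $Z_H$ be the lifted partition function, and put
\[
\Ffin(f)=\inf_H\tfrac1M\log Z_H .
\]
The Bethe partition function is $Z_B=\exp(-\min F_{\rm Bethe})$. We use it only through Vontobel's theorem \cite{Von}: if $H$ is the degree-$M$ cover given by independent uniform permutations on the edges, then
\begin{equation}\label{eq:von}
Z_B=\limsup_{M\to\infty}\,(\E Z_H)^{1/M}.
\end{equation}

Let $\C_a$ be the space of connected rooted covers $(H,v)$ with $\pi(v)=a$. It is compact in the local topology. A \emph{unimodular cover} is a family $\theta=(\theta_a)_{a\in V}$ of probability measures on these spaces such that moving the root along an edge $\{a,b\}$ carries $\theta_a$ to $\theta_b$. Equivalently, it is an invariant random subgroup of $\pi_1(G)$. Unimodular covers form a compact convex set $\Theta$. Write
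\[
\langle\varphi\rangle_\theta=\sum_a\int\varphi(H,v)\,d\theta_a .
\]
The mass-transport principle \cite{AL,AGV} says that $\langle\sum_u t(H,v,u)\rangle_\theta=\langle\sum_u t(H,u,v)\rangle_\theta$ whenever both sums of absolute values are bounded.

A finite cover, rooted uniformly in each fibre, gives a point $\theta_H\in\Theta$. Points in the closure of these are called \emph{sofic}. Non-sofic points exist \cite{BCLV,BCV}.

\subsection{Gauge transformation}

Two GMs $f,g$ differ by a \emph{slide} across $e=\{a,b\}$ if their other factors agree and, for some real matrix $K$ of any shape,
\begin{equation}\label{eq:slide}
f_a(x_e,\cdot)=\sum_{y_e}g_a(y_e,\cdot)K(y_e,x_e),\qquad
g_b(y_e,\cdot)=\sum_{x_e}K(y_e,x_e)f_b(x_e,\cdot).
\end{equation}
This relation is symmetric, as one sees by exchanging $a,b$ and transposing $K$. Slides with invertible $K$ generate exactly the gauge transformations of \cite{CC,ACS}. Write $f\sim g$ if finitely many slides connect $f$ to $g$. The G-BP optimum is
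\[
\Gamma(f)=\sup\Big\{\sum_a\log g_a(0,\dots,0)\ :\ g\sim f,\ g\ge0\Big\},
\]
where $0$ is any chosen symbol of each alphabet. Let $\Gamma_+(f)$ be the same supremum when all matrices and intermediate factors must also be non-negative. A slide preserves every $Z_H$, so \eqref{eq:von} gives
\begin{equation}\label{eq:weak}
\Gamma_+(f)\le\Gamma(f)\le\Ffin(f)\le\min\{\log Z,\log Z_B\}.
\end{equation}

Let $f^{\otimes n}$ be the GM on $G$ consisting of $n$ independent replicas of $f$. Put $\overline\Gamma(f)=\sup_n\Gamma(f^{\otimes n})/n$, and define $\overline\Gamma_+$ likewise. Both are at most $\Ffin(f)$.

\section{Optimal gauges for bounding partition functions}

\subsection{Duality for general models}

A \emph{field} on a cover assigns to each vertex $v$ a symbol from a finite set depending only on $\pi(v)$. Its \emph{view} of radius $R$ at $v$ lists the symbols at the ends of the non-backtracking walks from $v$ of length at most $R$. The walks are indexed by their projections to $G$, so a view does not reveal whether two walks end at the same vertex. A \emph{local function} depends only on $\pi(v)$ and a view of fixed radius. A \emph{local kernel} draws a new symbol at each vertex, independently, from a law that is a local function.

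A \emph{local scheme} $\A$ for $f$ consists of:
\begin{itemize}
\item a noise field $\omega$ with independent symbols of positive laws $\nu=\nu_{\pi(v)}$;
\item fields $\sigma^0=x,\sigma^1,\dots,\sigma^m=\omega$ that are local functions of $\omega$, where $x$ is a configuration of $f$;
\item a decoder, made of local kernels $k^t(\sigma^t_v\mid\sigma^0,\dots,\sigma^{t-1})$ for $1\le t\le m$.
\end{itemize}
Its \emph{density}
\[
w_v(\omega)=\log f_v(x)+\sum_t\log k^t(\sigma^t_v\mid\sigma^{<t})-\log\nu(\omega_v)
\]
is required to be finite for all $\omega$. Its \emph{value} on $\theta$ is $L(\A,\theta)=\langle\E w_v\rangle_\theta$. This is the auxiliary-variable variational bound \cite{AB}, and Jensen's inequality gives $L(\A,\theta_H)\le\frac1M\log Z_H$. The class includes MF, and also autoregressive and hierarchical families computed by finitely many rounds of message passing. Define the \emph{variational free energy} of $\theta$ by
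\[
P_f(\theta)=\sup\big\{L(\A,\theta)/n\ :\ n\ge1,\ \A\text{ a local scheme for }f^{\otimes n}\big\}.
\]
Our free energies have the sign of $\log Z$.

\begin{theorem}\label{thm:dual}
For every non-negative GM with $Z>0$,
\[
\Gamma_+(f)=\sup_{\A}\min_{\theta\in\Theta}L(\A,\theta),
\qquad
\overline\Gamma_+(f)=\min_{\theta\in\Theta}P_f(\theta).
\]
The same identities hold for $\Gamma$ and $\overline\Gamma$ if one allows schemes for all non-negative GMs equivalent to $f$ and to $f^{\otimes n}$, respectively. If $f$ is soft, then $P_f(\theta_H)=\frac1M\log Z_H$ for every finite cover $H$.
\end{theorem}

In the second identity, a different scheme may be used on each cover, and yet one gauge does as well as all of them. The value of an MF scheme does not depend on $\theta$. Hence the MF bound of any non-negative $g\sim f$ is at most $\Gamma(f)$. So, with slides, \emph{G-MF and G-BP have the same optimum}.

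\subsection{Models with spatial mixing}

Let $f$ be soft and let $i\ne j$ be spins of a cover $H$. Consider the Gibbs law on a finite set of spins containing $i$ but not $j$, under two boundary conditions that differ only at $j$. Let $c_H(i,j)$ be the supremum, over all these choices, of the total variation distance between the two marginals of $x_i$. Measure distances between spins by their owners. Call $f$ \emph{mixing} if
\[
\beta(R)=\sup_{H,i}\sum_{j:\,d(i,j)>R}\big(c_H(i,j)+c_H(j,i)\big)\longrightarrow0 .
\]
This holds at sufficiently high temperature by Dobrushin's comparison theorem \cite[Chapter 8]{Geo}. It also holds for every positive GM on a cycle, since positive transfer matrices forget boundary conditions exponentially fast.

Under mixing, the conditional law $\mu_i(\cdot\mid x_A)$ of a spin given any set $A$ of other spins is well defined on every cover (Appendix~\ref{app:mix}). Give the vertices independent uniform times $t_v$. Order the spins by the time of their owner, breaking ties by a fixed order on the spins of $G$, and call this order $\prec$. Put
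\begin{equation}\label{eq:free}
I_v(x)=\log f_v(x)-\sum_{i\text{ owned by }v}\log\mu_i(x_i\mid x_{\prec i}),
\qquad F_f(\theta)=\langle\E I_v(0)\rangle_\theta .
\end{equation}
This is the usual sequential formula for the free energy; compare \cite{GK,AP}. The chain rule gives $F_f(\theta_H)=\frac1M\log Z_H$.

Call $\theta$ \emph{admissible} if $L(\A,\theta)\le0$ for every scheme for the trivial GM, which has one configuration and all factors equal to $1$. This says that independent noise on $\theta$ cannot be compressed locally. The condition resembles the Rokhlin entropy criterion of \cite{BC}. Admissible covers form a closed convex set that contains all sofic ones and depends only on $G$.

\begin{theorem}\label{thm:mix}
If $f$ is mixing, then $F_f$ is continuous and affine, and
\[
\overline\Gamma_+(f)=\min_{\theta\ \rm admissible}F_f(\theta).
\]
Without replicas,
\[
\min_{\theta\in\Theta}F_f(\theta)\le\Gamma_+(f)\le\Gamma(f)\le\min_{\theta\ \rm sofic}F_f(\theta)=\Ffin(f).
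\]
\end{theorem}

\subsection{Attractive models}

For attractive models the optimum can be computed without any mixing assumption and without replicas.

\begin{theorem}\label{thm:bethe}
If $f$ is attractive, then $\Gamma_+(f)=\Gamma(f)=\log Z_B$.
\end{theorem}

Thus for every $\varepsilon>0$ there is a gauge in which all factors are non-negative and one configuration has weight at least $(1-\varepsilon)Z_B$. By \eqref{eq:weak}, no such gauge gives more than $Z_B$. The near agreement of G-BP and BP seen in \cite{ACS} becomes an identity once alphabets may grow.

\section{Examples and limitations}\label{sec:ex}

\noindent{\bf Cycles.}
Let $f$ be a positive GM on a cycle, and let $A$ be the product of its factors, viewed as matrices. Every unimodular cover is a mixture of finite cycles and the infinite line, so Theorem~\ref{thm:mix} gives
\[
\Gamma(f)=\inf_{k\ge1}\tfrac1k\log\operatorname{tr}A^k .
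\]
This is closely related to the $1\times1$ case of the Submatrix Theorem \cite{BH}, and we do not claim it as new. It explains the role of alternating cycles in \cite{ACS}: when a $2\times2$ matrix $A$ has a negative eigenvalue, the worst cover is the cycle itself.

\medskip\noindent{\bf Alphabets must grow.}
Take $A$ circulant with first row $(2,3,1)$. Its eigenvalues are $6$ and $\pm i\sqrt3$, and the infimum is $\frac12\log30$, attained at $k=2$. Suppose that a non-negative $g\sim f$ has alphabets of size at most $D$, and let $B$ be its matrix. Then $\operatorname{tr}B=6$ and
\[
30=\operatorname{tr}B^2\ge B_{00}^2+\frac{(6-B_{00})^2}{D-1}.
\]
Since $\prod_ag_a(0,0)\le B_{00}\le\sqrt{30}<6$, no fixed $D$ reaches the optimum, even in the limit. In particular, invertible gauges do not.

\medskip\noindent{\bf Finite covers do not suffice.}
One might hope that $\overline\Gamma=\Ffin$ always holds. The undecidability theorem of \cite{BCLV,BCV} rules this out.

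\begin{proposition}\label{prop:gap}
Some non-negative GM with rational factors has $\overline\Gamma(f)<\Ffin(f)$.
\end{proposition}

\section{Conclusion and future research}

With rectangular gauges, one term of a gauged GM reproduces every local variational bound that holds on all unimodular covers, and for attractive GMs it reaches the Bethe value. We do not know how fast the alphabets must grow with the accuracy. We also do not know whether replicas can be removed from Theorem~\ref{thm:mix}, or whether signed slides help for mixing models. It would be interesting to extend Theorem~\ref{thm:bethe} to the stable models of \cite{CCM}.

\appendix

\section{Constructing gauges from local operations}

A \emph{local model} $W$ is a non-negative local function $W_v(\sigma)$ of a field. If its radius is at most $R$, it defines a Forney-style GM $[W]_R$ as follows. The edge $\{a,b\}$ carries two messages. The message from $a$ to $b$ lists symbols for the non-backtracking walks from $a$ of length less than $R$ that do not start along $\{a,b\}$. A symbol $\sigma_a$ and the incoming messages make up a view at $a$. The factor at $a$ is the sum over $\sigma_a$ of $W_a$ times the indicator that the outgoing messages agree with that view. On a finite cover, $[W]_R$ has partition function $\sum_\sigma\prod_vW_v(\sigma)$.

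We describe local functions by their values on fields on $T$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(i)] $\Gamma_+(W):=\Gamma_+([W]_R)$ does not depend on $R$. For $W_v=f_v(x)$ it equals $\Gamma_+(f)$.
\item[(ii)] For a local kernel $k$, the model $W_v(\sigma)k(\tau_v\mid\sigma)$ has the same $\Gamma_+$ as $W$.
\item[(iii)] Let $t(u,v)\ge0$ be local, and equal to $1$ when $d(u,v)$ is large. Then $W_v\prod_ut(u,v)$ and $W_v\prod_ut(v,u)$ have the same $\Gamma_+$.
\item[(iv)] Suppose that $W_v(\sigma)\ge W'_v(\sigma)$ for all $v$ whenever $W'_u(\sigma)>0$ for all $u\in T$. Then $\Gamma_+(W)\ge\Gamma_+(W')$.
\end{enumerate}
\end{lemma}

\begin{proof}
A variable available at $a$, including a summation variable, can be \emph{copied} onto an edge $\{a,b\}$, with $b$ ignoring the copy. This is \eqref{eq:slide} with $K$ the zero-one matrix that forgets the copy. Copying deepens the messages one level at a time. It also turns $f$ into $[f_v(x)]_1$. This proves (i).

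For (ii), undo the copies of $\tau$, deepest level first. Then $\tau_a$ occurs only at $a$, where $k$ sums to one.

For (iii), take $R$ large. Each factor $t(u,v)$ is then a function of the two messages on any edge between $u$ and $v$. It can be slid across that edge as a diagonal matrix.

For (iv), we first show that $f\ge h\ge0$ entrywise implies $\Gamma_+(f)\ge\Gamma_+(h)$. Here $h$ may have smaller alphabets and is extended by zero. Suppose that $h_a=h'_aK$ and $h'_b=Kh_b$ is a non-negative slide. Then
\[
f_a=\big(h'_a\ \ \ f_a-h_a\big)\begin{pmatrix}K\\ I\end{pmatrix}.
\]
Sliding the last matrix to $b$ gives a model $f'\ge h'$. Induction along a chain of slides proves the claim.

By compactness, the hypothesis of (iv) gives an $r$ such that
\[
W_v\ge W'_v\prod_{u\in B_r(v)}\one[W'_u>0]
\]
for all fields. By (iii), each indicator can be moved to $u$, where it is redundant.
\end{proof}

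By (ii) and (iv), a field that is a local function of the others can be added, or eliminated by substitution. Consequently (ii) also applies to a field drawn in finitely many rounds: record each round as a separate field. Note also that multiplying each $W_a$ by a constant $e^{c_a}$ adds $\sum_ac_a$ to $\Gamma_+$.

\section{A gauged Jensen inequality}

The next lemma is the main step. It turns a bound on an expectation into the weight of one configuration. The proof uses the method of conditional expectations. As in Krieger's embedding theorem \cite{Kri}, patterns that look periodic are treated separately from the others.

\begin{lemma}\label{lem:jensen}
For noise $\omega$ and any real local function $w$, the model $W_v=\nu(\omega_v)e^{w_v(\omega)}$ satisfies
\[
\Gamma_+(W)\ge c:=\min_{\theta\in\Theta}\langle\E w_v\rangle_\theta .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Let $R$ be the radius of $w$, and put $\Phi(H,v)=\E w_v$.

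\emph{Step 1: a pointwise bound on covers.}
Given locally constant functions $\psi_e$ on $\C_{{\rm tail}(e)}$, put
\[
D\psi(H,v)=\sum_{e\text{ leaving }\pi(v)}\psi_e(H,v)-\sum_{e\text{ entering }\pi(v)}\psi_e(H,ve),
\]
where $ve$ is the neighbor of $v$ along $e$. Let $\theta$ be any family of probability measures on the $\C_a$. Then $\sup_\psi\langle\Phi+D\psi\rangle_\theta$ is at least $c$ if $\theta$ is unimodular, and is $+\infty$ otherwise. Sion's minimax theorem therefore gives $\psi$ and constants $c_a$ with
\begin{equation}\label{eq:point}
\Phi+D\psi\ge c_a\ \text{ on }\C_a,\qquad\sum_ac_a\ge c-\varepsilon .
\end{equation}
Choose $r>R$ so that each $\psi_e(H,v)$ is determined by which walks of length less than $r$ from $v$ have a common endpoint.

Introduce labels $\ell_v\in\{1,\dots,N\}$ on $T$. Call $\kappa_v=(\ell_v,\pi(v))$ the \emph{key} of $v$, and number the possible keys $1,\dots,N|V|$. Define a local function $D_v(\ell)$ by evaluating $D\psi$ with ``equal key'' in place of ``common endpoint''. Here $\psi_e$ is set to $0$ on patterns that occur in no cover.

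\emph{Step 2: tilting the noise.}
For each key $t$, let $\eta_t$ be an independent symbol with the corresponding law $\nu$. Let $\omega^t_u=\omega_u$ if $\kappa_u\le t$, and $\omega^t_u=\eta_{\kappa_u}$ otherwise. With expectations taken over $\eta$, define
\[
\Phi_v(t)=\E\,w_v(\omega^t),\qquad
\Delta_v(t,y)=\E[w_v(\omega^{t-1})\mid\eta_t=y]-\Phi_v(t-1).
\]
The function $\Delta_v(t,\cdot)$ has $\nu$-mean zero and involves $\omega$ only at keys below $t$. Let $n_v(t)$ count the vertices of key $t$ in $B_R(v)$. Put
\[
\xi(u,v)=\Delta_v(\kappa_u,\omega_u)/n_v(\kappa_u)\quad\text{if }d(u,v)\le R,
\]
and $\xi(u,v)=0$ otherwise. Let $q_u(\omega_u)$ be the probability law proportional to $\nu(\omega_u)\exp\sum_v\xi(u,v)$. These laws draw $\omega$ in finitely many rounds, in order of keys. The normalizing constant is at least $1$ by Jensen's inequality, so
\begin{equation}\label{eq:tilt}
q_u(\omega_u)\le\nu(\omega_u)\exp\sum_v\xi(u,v).
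\end{equation}

Put $Y_v=w_v-\sum_u\xi(u,v)+D_v$. Then $Y_v\ge-C$ for a constant $C$ independent of $N$. Call $v$ \emph{good} if any two vertices of $B_r(v)$ with equal keys have the same radius-one view of $(\ell,\omega)$.

Suppose that $v$ is good. Then $\omega$ is constant on each key class in $B_R(v)$, so
\[
\sum_u\xi(u,v)=\sum_t\big(\Phi_v(t)-\Phi_v(t-1)\big)=w_v-\Phi_v(0).
\]
Merge the vertices of $B_r(v)$ that have equal keys. In the resulting graph, each vertex has at most one neighbor along each edge of $G$. Attaching trees at the missing edges completes it to a cover $H'$. We have $\Phi_v(0)=\Phi(H',v)$ and $D_v=D\psi(H',v)$. By \eqref{eq:point},
\begin{equation}\label{eq:good}
Y_v\ge c_{\pi(v)}\qquad\text{at every good }v .
\end{equation}

\emph{Step 3: pointers.}
Near a vertex that is not good, some label can be described by pointing to another. This will save a factor of order $N$.

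Order the radius-one views of $(\ell,\omega)$, and let $m$ be their number. A \emph{pointer} at $u$ is a non-backtracking walk from $u$ of length at most $2r$. Let $\hat s_u$ point to a vertex of $B_{2r}(u)$ with the same key and a strictly smaller view, chosen by a fixed rule. If there is none, let $\hat s_u$ be the empty walk $\emptyset$. Following these pointers preserves the label and stops within $m$ steps. If $v$ is not good, some $u\in B_r(v)$ has $\hat s_u\ne\emptyset$.

Let $\lambda$ be a law on pointers with $\lambda(\emptyset)=e^{-\varepsilon}$ and all other masses at least some $\lambda_0>0$. It can be chosen independently of $N$. Take a pointer field $s$ and a second label field $\ell'$. Let $s^m(v)$ be the vertex reached from $v$ by following $s$ for $m$ steps. Define two local models on the fields $(\omega,\ell,s,\ell')$:
\begin{align*}
W^+_v&=W_v\,\lambda(s_v)\,N^{-1}\,\one[\ell_v=\ell'_{s^m(v)}],\\
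W^-_v&=N^{-1}q_v(\omega_v)\,\one[s_v=\hat s_v]\times
\begin{cases}\one[\ell'_v=\ell_v]&\text{if }s_v=\emptyset,\\ N^{-1}&\text{otherwise.}\end{cases}
\end{align*}
The first arises from $W$ by drawing $s$, $\ell'$ and $\ell$ in turn. The second arises from the trivial model by drawing $\ell$, $\omega$, $s$ and $\ell'$. By Lemma~\ref{lem:calc}, $\Gamma_+(W^+)=\Gamma_+(W)$ and $\Gamma_+(W^-)=0$.

\emph{Step 4: comparison.}
Put $\gamma=\log(\lambda_0N)$ and $z_v=\one[s_v\ne\emptyset]$. Consider fields on which $W^-$ is positive everywhere. The indicator in $W^+_v$ then equals $1$, so \eqref{eq:tilt} gives
\[
\log\frac{W^+_v}{W^-_v}\ge w_v-\sum_u\xi(v,u)-\varepsilon+\gamma z_v .
\]
By Lemma~\ref{lem:calc}(iii), we may add
\[
\sum_u\big(\xi(v,u)-\xi(u,v)\big)+D_v-\gamma z_v+\gamma\sum_{u\in B_r(v)}\frac{z_u}{|B_r(u)|}
\]
to $\log W^+_v$ without changing $\Gamma_+$. The log-ratio is then at least
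\[
Y_v-\varepsilon+\gamma\sum_{u\in B_r(v)}\frac{z_u}{|B_r(u)|}.
\]
For large $N$ this is at least $c_{\pi(v)}-\varepsilon$ at every $v$. At good vertices this follows from \eqref{eq:good}. At the others it follows from $Y_v\ge-C$, because the last sum is bounded away from zero and $\gamma\to\infty$. Lemma~\ref{lem:calc}(iv) now gives $\Gamma_+(W)\ge c-\varepsilon(1+|V|)$.
\end{proof}

\section{Proof of Theorem \ref{thm:dual}}

Write $\mathcal L(f)=\sup_\A\min_\theta L(\A,\theta)$.

\medskip\noindent{\bf From schemes to gauges.}
Given a scheme, Lemma~\ref{lem:calc}(i) and (ii) show that $f_v(x)\prod_tk^t(\sigma^t_v\mid\sigma^{<t})$ has the same $\Gamma_+$ as $f$. Restrict this model to the fields in which each $\sigma^t$ is the prescribed function of $\omega=\sigma^m$. By (iv), this cannot increase $\Gamma_+$. Eliminating the determined fields leaves $\nu(\omega_v)e^{w_v}$. Lemma~\ref{lem:jensen} gives $\Gamma_+(f)\ge\mathcal L(f)$.

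\medskip\noindent{\bf From gauges to schemes.}
A deterministic scheme gives $\mathcal L(g)\ge\sum_a\log g_a(0)$. So it suffices to prove $\mathcal L(f)\ge\mathcal L(g)$ for a non-negative slide \eqref{eq:slide}.

Take a scheme for $g$ with output $y$. At each lift of $b$, draw $x_e$ with probability
\[
q(x_e)=K(y_e,x_e)f_b(x)/g_b(y),
\]
keeping the other coordinates. Only finitely many laws $q$ occur, so one new finite noise symbol $\eta$ suffices. The new decoder first draws $y_e$ at each lift of $a$, with probability $g_a(y)K(y_e,x_e)/f_a(x)$. It then runs the old decoder. Finally it draws $\eta$ given $x_e$, with probability $\nu(\eta)/q(x_e)$. Kernels are defined arbitrarily where a denominator vanishes.

The density gains $\log K(y_e,x_e)$ at lifts of $a$ and loses the same amount at lifts of $b$. These terms are finite and cancel by unimodularity. Hence $\Gamma_+=\mathcal L$.

\medskip\noindent{\bf Replicas.}
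The functions $\theta\mapsto L(\A,\theta)/n$ are continuous and affine. Running schemes independently on disjoint sets of replicas shows that this family is closed under rational convex combinations. It is therefore uniformly dense in its convex hull. Sion's theorem exchanges the supremum and the minimum, giving $\overline\Gamma_+=\min_\theta P_f$.

For signed slides, use $\Gamma(f)=\sup\{\Gamma_+(g):g\sim f,\ g\ge0\}$ and the fact that $\sim$ respects tensor products. The last assertion of the theorem is proved in the next appendix.

\section{Sequential schemes and proof of Theorem \ref{thm:mix}}\label{app:mix}

Let $f$ be soft. Give each vertex a uniform label $\ell_v\in\{1,\dots,N\}$ and each spin $i$ uniform variables $U_{i,1},\dots,U_{i,S}\in[0,1)$, all independent. The pair $(i,s)$ belongs to \emph{round} $(s,\ell_{{\rm owner}(i)},\pi(i))$. Rounds are ordered lexicographically.

\begin{lemma}\label{lem:seq}
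Suppose that $y_{i,s}$ is obtained from $U_{i,s}$ by inverting the distribution function of a law $p_{i,s}$ on a finite set. Suppose that $p_{i,s}$ is a local function of the labels and of the $U$'s of earlier rounds, the latter entering through a fixed finite partition of $[0,1)$ into intervals. Let $x_i=\chi(y_i)$, and let $\rho>0$ satisfy $\sum_{y:\chi(y)=x}\rho(y)\le1$ for each $x$. Then some local scheme with output $x$ has
\[
w_v\ge\log f_v(x)+\sum_{i\text{ owned by }v}\Big(\log\rho(y_i)-\sum_s\log p_{i,s}(y_{i,s})\Big).
\]
\end{lemma}

\begin{proof}
Refine the partition by the finitely many breakpoints of the laws $p_{i,s}$. Take as noise the labels and the cells containing the $U$'s. The decoder draws $y_i$ given $x_i$ with probability proportional to $\rho$, and draws the labels uniformly. Round by round, it then draws the cell $\mathcal I$ of $U_{i,s}$ given $y_{i,s}$, with probability $|\mathcal I|/p_{i,s}(y_{i,s})$. The factors $1/N$ and $|\mathcal I|$ cancel against $\nu$.
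\end{proof}

\noindent{\bf The truncated Gibbs sampler.}
Take $S=1$, $y=x$ and $\rho=1$. Spin $i$ merges the vertices of equal key in its view of radius $R+3$. Suppose that the result is a piece of a cover, with consistent values of the earlier spins. Then let $p_i$ be the Gibbs marginal of $x_i$ in that piece, given the earlier spins within distance $R$ and given the value $0$ beyond distance $R$. Otherwise let $p_i$ be uniform. By softness, all these probabilities, and all conditional Gibbs marginals, are at least some $p_{\min}>0$ depending only on $f$.

On a finite cover $H$, take $R$ larger than the diameter of every component. With probability $1-O(1/N)$ all labels are distinct, and the chain rule gives $\sum_vw_v\ge\log Z_H$. Otherwise the density is bounded below independently of $N$. Hence $P_f(\theta_H)=\frac1M\log Z_H$, which completes the proof of Theorem~\ref{thm:dual}.

\medskip\noindent{\bf Conditional laws.}
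Now let $f$ be mixing, and fix $x_A$ with $i\notin A$. Consider boundary conditions for $B_R(i)\setminus A$ that agree with $x$ on $A\cap B_R(i)$. They give marginals at $i$ within $\beta(R)$ of each other. Marginals in larger finite sets disjoint from $A$ are mixtures of these. So the limit $\mu_i(\cdot\mid x_A)$ exists and is within $\beta(R)$ of each of them. Changing $x_j$ changes it by at most $c_H(i,j)$. In particular, $\E I_v(0)$ is a uniform limit of locally constant functions, so $F_f$ is continuous and affine.

\medskip\noindent{\bf The configuration in \eqref{eq:free} is irrelevant.}
Let $x$ be a local function of independent noise, which may include the labels $\ell_v=\lceil Nt_v\rceil$. We claim that
\begin{equation}\label{eq:any}
\langle\E I_v(x)\rangle_\theta=F_f(\theta).
\end{equation}
The oscillation of $I_v$ in spin $j$ is at most a constant for nearby $j$. Otherwise it is at most $\sum_{i\text{ owned by }v}c_H(i,j)/p_{\min}$. These bounds are uniformly summable, both in $v$ and in $j$.

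If $x'$ and $x''$ differ only at $j$, then $\sum_v(I_v(x')-I_v(x''))=0$. Indeed, the corresponding identity in a finite set containing $j$, with boundary condition $x'$, is the chain rule. Dominated convergence removes the boundary.

Let $x^j$ be $x$ with all spins $\prec j$ set to $0$, and let $x^{j+}$ also have $j$ set to $0$. Then
\[
I_v(x)-I_v(0)=\sum_j\big(I_v(x^j)-I_v(x^{j+})\big).
\]
This is clear for finitely supported $x$, and it extends by continuity and dominated convergence. Mass transport turns the sum over $j$ into a sum over $v$, which vanishes. This proves \eqref{eq:any}.

\medskip\noindent{\bf Completing the proof.}
When the labels near $i$ are distinct, $p_i$ is within $\beta(R)$ of $\mu_i(\cdot\mid x_{\prec i})$. Choose $R$ and then $N$ large. By \eqref{eq:any},
\begin{equation}\label{eq:two}
\Big|\Big\langle\E\Big[\log f_v(x)-\sum_{i\text{ owned by }v}\log p_i(x_i)\Big]\Big\rangle_\theta-F_f(\theta)\Big|\le\varepsilon
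\end{equation}
for every $\theta$ and every $x$ as above. So the truncated sampler has value at least $F_f(\theta)-\varepsilon$ on all of $\Theta$. Theorem~\ref{thm:dual} and \eqref{eq:weak} give the second display of Theorem~\ref{thm:mix}. We also get $P_f\ge F_f$.

If $\theta$ is not admissible, some scheme for the trivial GM has positive value on it. Running many copies alongside a scheme for $f$ shows that $P_f(\theta)=+\infty$.

Suppose that $\theta$ is admissible, and let $\A$ be a scheme for $f^{\otimes n}$. Build a scheme for the trivial GM whose noise is that of $\A$ together with independent labels. Its decoder draws the labels, then draws each replica round by round from the laws $p_i$, and then runs the decoder of $\A$. By \eqref{eq:two}, its value is at least $L(\A,\theta)-nF_f(\theta)-n\varepsilon$. By admissibility, its value is at most $0$. Hence $P_f(\theta)=F_f(\theta)$, and Theorem~\ref{thm:dual} gives the first display. \qed

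\section{Proof of Theorem \ref{thm:bethe}}

By \eqref{eq:weak} and Theorem~\ref{thm:dual}, it suffices to find schemes whose value is nearly $\log Z_B$ on every cover. We start from Gibbs samplers on tree-like covers, make them local on $T$, and then adapt them to covers with short cycles.

Step 1 below is a discrete form of Eldan's stochastic localization, as presented in \cite{EM}. Liu and Yin \cite{LY} also exploit supermodularity for samplers driven by uniform thresholds, and Step 3 is related to their concave relaxation.

Fix a large odd $S$. Put $\delta=S^{-1/3}$, $\alpha=(1+\delta)/2$, and
\[
\chi(k)=\one[k\ge S/2],\qquad
\rho(k)=\max\{\alpha^k(1-\alpha)^{S-k},\ \alpha^{S-k}(1-\alpha)^k\}.
\]
Applied to the number of ones in a string of $S$ bits, these satisfy the hypothesis of Lemma~\ref{lem:seq}. A \emph{control} is a family of random variables satisfying
\begin{equation}\label{eq:ctrl}
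X_i(0)=0,\quad X_i(s)=\lfloor Y_i(s)+U_{i,s}\rfloor,\quad
\tfrac14\le Y_i(s)-X_i(s-1)\le\tfrac34 .
\end{equation}
It is \emph{adapted} if $Y_i(s)$ is a function of the $U_{j,s'}$ with $s'<s$. With $h$ the binary entropy, its \emph{reward} at $v$ is
\[
J_v=\log f_v\big(\chi(X(S))\big)+\sum_{i\text{ owned by }v}\Big(\log\rho(X_i(S))+\sum_sh\big(Y_i(s)-X_i(s-1)\big)\Big).
\]

\medskip\noindent{\bf Rearrangement.}
Let $Q_\tau\zeta=\inf\{z:\Pr(\zeta\le z)>\tau\}$. This quantile is monotone in $\zeta$ and commutes with non-decreasing right-continuous maps. Lorentz's inequality \cite{Lor,Tch} states that, for a continuous supermodular $\varphi$ on a compact box and a random vector $\zeta$ in that box,
\[
\E\varphi(\zeta_1,\dots,\zeta_d)\le\int_0^1\varphi(Q_\tau\zeta_1,\dots,Q_\tau\zeta_d)\,d\tau .
\]
It applies to the multilinear extension of $\log f_v$. It also applies to $h(y-x)$, once $h$ is extended from $[\frac14,\frac34]$ to a concave function on $\mathbb R$.

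To \emph{rearrange given} a $\sigma$-field means to replace every $X_i(s)$ and $Y_i(s)$ by its conditional quantile at one common level $\tau$. This preserves the inequalities in \eqref{eq:ctrl}. Averaged over uniform $\tau$, it preserves $\E\log\rho(X_i(S))$. Hence it does not decrease any $\E J_v$.

\medskip\noindent{\bf Step 1: controls on finite covers.}
We claim that every finite cover $H$, with $n$ spins, has an adapted control with independent uniform $U$'s and
\begin{equation}\label{eq:fin}
\sum_v\E J_v\ge\log Z_H-\varepsilon_Sn,
\end{equation}
where $\varepsilon_S\to0$ as $S\to\infty$, uniformly in $H$.

Draw $x$ from the Gibbs law. Given $x$, let the bits $y_{i,s}$ be independent and equal to $x_i$ with probability $\alpha$. Reveal them in order of $s$, and for each $s$ in a fixed order of $i$. Let $\tilde p_{i,s}$ be the probability that $y_{i,s}=1$ given all earlier bits. Let $p_{i,s}$ be the same probability given only the bits with smaller $s$. We can realize $y_{i,s}=\lfloor\tilde p_{i,s}+U_{i,s}\rfloor$ with independent uniform $U$'s. Then $Y_i(s)=X_i(s-1)+p_{i,s}$ defines an adapted control.

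For fixed $i$, the quantities $(\tilde p_{i,s}-p_{i,s})/\delta$ are increments, over disjoint time intervals, of the martingale of posterior means of $x_i$. Their second moments sum to at most $1/4$. With $k_i=\sum_sy_{i,s}$, Cauchy--Schwarz gives
\[
\E|X_i(S)-k_i|\le\sum_s\E|\tilde p_{i,s}-p_{i,s}|\le\delta\sqrt S/2 .
\]
Given $x$, the count $k_i$ has standard deviation at most $\sqrt S/2$, and its mean is at distance $\delta S/2$ from $S/2$. By Markov's inequality, each of $\chi(k_i)$ and $\chi(X_i(S))$ differs from $x_i$ with probability at most $2S^{-1/6}$. Hence the first term of $\E J_v$ is $\E\log f_v(x)+O(S^{-1/6})$. Writing $\Ent$ for Shannon entropy, we also get $\Ent(x\mid y)\le n\,h(2S^{-1/6})$.

Next, $\rho(k_i)\ge\Pr(y_i\mid x_i)$, and $\log\rho$ is $3\delta$-Lipschitz. Therefore
\[
\E\log\rho(X_i(S))\ge-Sh(\alpha)-\tfrac32S^{-1/6}.
\]
Finally, subadditivity of entropy gives
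\[
\sum_{i,s}\E h(p_{i,s})\ge\Ent(y)=\Ent(x)+nSh(\alpha)-\Ent(x\mid y).
\]
Adding these estimates proves \eqref{eq:fin}, since $\log Z_H=\Ent(x)+\sum_v\E\log f_v(x)$.

\medskip\noindent{\bf Step 2: a limit on $T$.}
Fix $r$ and $\eta>0$, and reveal a random degree-$M$ cover one edge at a time. Ignore the last $\eta M$ lifts of each edge of $G$. Every other edge closes a cycle of length at most $r$ with conditional probability at most $C_r/(\eta M)$. The probability that more than $\eta M$ of them do so is at most
\[
2^{M|E|}\big(C_r/(\eta M)\big)^{\eta M}.
\]
Since $Z_H\le C^M$, this event is negligible in \eqref{eq:von}. A diagonal argument gives finite covers that converge locally to $T$ and satisfy $\liminf\frac1M\log Z_H\ge\log Z_B$.

Pull their controls back to $T$, sending a base vertex to a uniform vertex of its fibre. The resulting laws are invariant under deck transformations. Pass to a subsequential weak limit. On any fixed finite part of $T$, the covering maps are injective with probability tending to one. So in the limit the $U$'s are independent and uniform, and $(U_{\cdot,s'})_{s'\ge s}$ is independent of $(Y(s),U_{\cdot,<s})$. In particular, $Y_i(s)+U_{i,s}$ is almost surely not an integer, so \eqref{eq:ctrl} persists.

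Let $\mathcal J$ be the sum of $\E J_v$ over one vertex of each fibre. Given $\varepsilon>0$, for large $S$ we have $\mathcal J\ge\log Z_B-\varepsilon$.

\medskip\noindent{\bf Step 3: a local control on $T$.}
Rearrange given all the $U$'s, and fix a level $\tau$ at which $\mathcal J$ does not decrease. Quantiles commute with $y\mapsto\lfloor y+U_{i,s}\rfloor$, so \eqref{eq:ctrl} still holds. The conditional law of $Y(s)$ depends only on $U_{\cdot,<s}$. Thus the new control is adapted and commutes with deck transformations.

For one spin in each fibre, approximate $p_{i,s}=Y_i(s)-X_i(s-1)$ in $L^1$ by a function $p'_{i,s}$ of finitely many variables $\lfloor mU_{j,s'}\rfloor$ with $s'<s$. Choose it with values in $[\frac14,\frac34]\cap m^{-1}\mathbb Z$, where $m$ is large. Extend by deck transformations and recompute $X$ and $Y$. Each increment $\lfloor p_{i,s}+U_{i,s}\rfloor$ changes with probability $\E|p_{i,s}-p'_{i,s}|$.

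We obtain an adapted control with $\mathcal J\ge\log Z_B-2\varepsilon$. Each of its variables $X_i(s),Y_i(s)$ depends on at most some number $b$ of the $\lfloor mU\rfloor$'s, all within a fixed distance of $i$.

\medskip\noindent{\bf Step 4: covers with short cycles.}
On a cover, different spins of $T$ may share their noise. We show that this causes no loss.

Fix any labelling of $T$ by $\{1,\dots,N\}$. It divides the pairs $(i,s)$ into rounds, which we process in order. For round $k$, take a new independent uniform $\tau_k$. Rearrange at level $\tau_k$, given all current noise variables except the $U$'s of round $k$. Then replace all those $U$'s by $\tau_k$.

The identity $X_i(s)=\lfloor Y_i(s)+U_{i,s}\rfloor$ survives. For a pair outside round $k$, its noise variable is held fixed. For a pair in round $k$, adaptedness means that $Y_i(s)$ is held fixed, and the $\tau_k$-quantile of $U_{i,s}$ is $\tau_k$. Adaptedness also survives.

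We end with variables $X^*,Y^*$ whose rewards satisfy
\begin{equation}\label{eq:term}
\E J^*_v\ge\E J_v\qquad\text{for every $v$ and every labelling.}
\end{equation}
Taking quantiles does not enlarge dependence sets. So each of these variables is determined by the labels within a distance independent of $N$, and by the $\tau_k$ of the rounds occurring there. The rule commutes with deck transformations. All conditional probabilities involved are multiples of $m^{-b}$, so $\tau_k$ enters only through $\lfloor m^b\tau_k\rfloor$.

Now define a sequential scheme on an arbitrary cover. The pair $(i,s)$ draws a $1$ with probability $p_{i,s}=Y^*_i(s)-X^*_i(s-1)$, computed from its view. For each $\tau_k$ that it needs, it uses the variable $U$ of the first pair of round $k$ in a fixed ordering of that view. Only rounds with smaller $s$ are needed. Hence $U_{i,s}$ is independent of $p_{i,s}$, and the corresponding entropy term in Lemma~\ref{lem:seq} has expectation $\E h(p_{i,s})$.

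With probability $1-O(1/N)$, the labels are distinct on a ball around $v$ that contains all the views involved in $w_v$. On this event each round has at most one pair in the ball. All spins concerned then use the same independent uniform variables $\tau_k$, and their partial sums are the $X^*$. By Lemma~\ref{lem:seq} and \eqref{eq:term}, the conditional expectation of $w_v$ is at least $\E J_v$. Off this event, $w_v$ is bounded below independently of $N$. Therefore
\[
L(\A,\theta)\ge\log Z_B-2\varepsilon-O(1/N)\qquad\text{for every }\theta\in\Theta,
\]
and the theorem follows. \qed

\section{Proof of Proposition \ref{prop:gap}}

A subgroup test consists of $k$ words in a finitely generated free group and a rational score in $[0,1]$ for each subset of them. In a finite action, a point receives the score of the set of words that fix it. The \emph{sofic value} is the supremum of the average score over finite actions. No algorithm approximates the sofic value of a given test to a given additive accuracy \cite{BCLV,BCV}; see also \cite[Fact 1.10]{BC}.

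Let $G$ be a bouquet of triangles at a vertex $o$, one for each generator. Its finite covers correspond to finite actions on the fibre over $o$. Put uniform noise $\omega_v\in\{1,\dots,N\}$ on that fibre. Let $A_v(\omega)$ be the score of the set of test words $g$ with $\omega_{vg}=\omega_v$. Its expectation is within $k/N$ of the true score.

For rational $0<\delta<1/2$, let $f$ be the GM of the local model with weight $N^{-1}(1-\delta A_v)$ over $o$ and weight $1$ elsewhere. Then $Z_H=\E\prod_v(1-\delta A_v)$. Each noise symbol affects at most $k+1$ factors. Jensen's inequality and the bounded differences inequality give
\[
\log Z_H=-\delta\sum_v\E A_v+O(Mk^2\delta^2),
\]
with an absolute constant. Hence $-\Ffin(f)/\delta$ is within $O(k^2\delta+k/N)$ of the sofic value.

Enumerating finite covers approximates $\Ffin(f)$ from above. One can also approximate $\overline\Gamma(f)$ from below. Enumerate the number of replicas, the edges and matrix sizes of a chain of slides, and a rational target weight. Whether such a chain reaches the target is a statement about real polynomial inequalities, and it is decidable by Tarski's theorem. If $\overline\Gamma(f)=\Ffin(f)$ held for all these models, the sofic value could be approximated to any accuracy. This is a contradiction. \qed

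\end{document}
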